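\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\stay}{\mathrm{stay}}
\newcommand{\move}{\mathrm{move}}

\title{A Short Proof of the Performance Bound for Pessimistic\\
Q-Iteration against Adversarial State Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reinforcement learning (RL) agent whose observations are under attack can
protect itself by choosing the action that is best in the worst state
consistent with what it sees. Sun and Zheng (2024) built this rule into
Q-iteration and bounded the asymptotic loss by $(1+\gamma)\Delta/(1-\gamma)^2$,
where $\gamma$ is the discount factor and $\Delta$ is proportional to the attack
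budget. Their proof uses three lemmas and the error propagation analysis of
approximate value iteration. In this work, we prove the bound by one induction
and a telescoping sum. The same argument holds at every finite iteration, covers
every admissible test-stage attacker, and removes the factor $1+\gamma$. A
six-state example shows that the new constant is optimal. As in the original
proof, the reward bound must be read as a bound on absolute values; we show that
the statement is false with an upper bound alone.
\end{abstract}

\section{Introduction}
Reinforcement learning (RL) agents act on observations, and a small change to an
observation can lead a well-trained agent to a poor action
\citep{huang2017,zhang2020}. A natural defense is pessimism: the agent scores
each action by its lowest Q-value among the states that could have produced the
observation, and takes the action with the highest score \citep{lutjens2019}.

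\citet{sun2024} use this maximin rule during training as well as testing. The
resulting Q-iteration need not converge. Their main theorem shows that its
policies nevertheless come close to the optimal value of the attack-free problem.
Their proof first shows that the Q-function of every attacked policy is
Lipschitz. It then bounds the difference between a pessimistic update and an
optimal Bellman update, and shows that the Bellman operator of each fixed
attacked policy is a contraction. Finally, following \citet{bertsekas1996}, it
uses two contraction arguments, one for the iterates and one for their policies.

In this work, we compare the maximin action directly with an \emph{optimal action
at the true state}. This gives one chain of inequalities that serves two
purposes. It shows that the next iterate stays in a band around the optimal
Q-function $Q^*$, and its two ends show that the chosen action is nearly optimal.
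Adding up the losses along a trajectory finishes the proof. We never apply the
optimal Bellman operator to an iterate, so the Bellman error lemma is not needed.
Neither is the contraction lemma, and continuity is needed for $Q^*$ alone. The
entire proof is Appendix~\ref{app:proof}. It uses only the Bellman equation for
$Q^*$ as background.

\section{Background}
\subsection{Reinforcement Learning}
We consider a Markov decision process (MDP) $\langle S,A,P,R,\gamma\rangle$ with a
finite set $S$ of states in a normed space, a finite set $A$ of actions,
transition probabilities $P(s'|s,a)$, rewards $R(s,a)$, and discount factor
$\gamma\in[0,1)$. For a policy $\sigma:S\to A$, let
$Q^\sigma(s_0,a_0)=\mathbb{E}\sum_{t\ge0}\gamma^tR(s_t,a_t)$, where
$a_t=\sigma(s_t)$ for $t\ge1$. The optimal value functions satisfy
\begin{equation}\label{eq:bellman}
Q^*(s,a)=R(s,a)+\gamma\sum_{s'\in S}P(s'|s,a)V^*(s'),
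\qquad V^*(s)=\max_{a\in A}Q^*(s,a).
\end{equation}

\subsection{State Adversarial Attacks in RL}
Let $B_\epsilon(s)=\{x\in S:\|x-s\|\le\epsilon\}$. When the true state is $s$, an
attacker with budget $\epsilon$ shows the agent a state
$\tilde s\in B_\epsilon(s)$. Rewards and transitions still depend on $s$. An agent
policy $\pi:S\to A$ and an attack policy $\omega:S\to S$ therefore act together as
the ordinary policy $\pi\circ\omega$. Earlier work is discussed further in
Appendix~\ref{app:related}.

\section{Pessimistic Q-Iteration and Its Performance Loss}
We first recall the algorithm of \citet[Algorithm~3]{sun2024}, and then state the
assumptions and the bound.

\subsection{Pessimistic Q-Iteration}
\begin{definition}
Pessimistic Q-iteration starts from $Q_0=0$ and computes, for $n=0,1,\dots$,
\begin{gather}
\pi_n(\tilde s)\in\operatorname*{argmax}_{a\in A}
   \min_{x\in B_\epsilon(\tilde s)}Q_n(x,a),\qquad
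\omega_{\pi_n}(s)\in\operatorname*{argmin}_{\tilde s\in B_\epsilon(s)}
   Q_n(s,\pi_n(\tilde s)),\notag\\
Q_{n+1}(s,a)=R(s,a)+\gamma\sum_{s'\in S}P(s'|s,a)\,Q_n(s',\tilde\pi_n(s')),
\label{eq:update}
\end{gather}
where $\tilde\pi_n=\pi_n\circ\omega_{\pi_n}$. Ties may be broken in any way.
\end{definition}

\subsection{Bounding the Performance Loss}
\begin{assumption}\label{as:lip}
There are $l_r,l_p\ge0$ such that, for all $s_1,s_2,s'\in S$ and $a\in A$,
\[
|R(s_1,a)-R(s_2,a)|\le l_r\|s_1-s_2\|,\qquad
|P(s'|s_1,a)-P(s'|s_2,a)|\le l_p\|s_1-s_2\|.
\]
\end{assumption}

\begin{assumption}\label{as:bound}
$|R(s,a)|\le R_{max}$ for all $s\in S$ and $a\in A$.
\end{assumption}

\citet{sun2024} print Assumption~\ref{as:bound} without the absolute value, but
the proof of their Lemma~1 bounds the magnitude of a value function by
$R_{max}/(1-\gamma)$. The two forms agree for nonnegative rewards. For rewards of
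arbitrary sign, the theorem is false under the printed form
(Appendix~\ref{app:sign}).

\begin{theorem}\label{thm:main}
Let $\Delta=2\epsilon\gamma\bigl(l_r+l_p|S|\frac{R_{max}}{1-\gamma}\bigr)$. Under
Assumptions~\ref{as:lip} and~\ref{as:bound}, for every $n\ge0$,
\[
\|Q^*-Q^{\tilde\pi_n}\|_\infty\le\frac{\Delta+2\gamma^{n+1}R_{max}}{(1-\gamma)^2}.
\]
In particular, we recover Theorem~1 of \citet{sun2024}:
\[
\limsup_{n\to\infty}\|Q^*-Q^{\tilde\pi_n}\|_\infty
\le\frac{\Delta}{(1-\gamma)^2}\le\frac{1+\gamma}{(1-\gamma)^2}\Delta.
\]
\end{theorem}

The idea is as follows, and the full proof is in Appendix~\ref{app:proof}. The
ball searched by the agent contains the true state $s$. Hence the $Q_n$-value of
the chosen action at $s$ is at least the worst-case score of an action that is
optimal at $s$. If $Q_n$ is close to $Q^*$, this score is close to $V^*(s)$. So the
chosen action is nearly optimal, and $Q_{n+1}$ is again close to $Q^*$.

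\section{Conclusion and Limitations}
The performance bound for pessimistic Q-iteration follows from comparing the
maximin action with an optimal action at the true state. The resulting asymptotic
constant cannot be lowered for any $\gamma\in(0,1)$ (Appendix~\ref{app:tight}).
Like the original theorem, our result concerns exact updates in a finite MDP. It
does not cover sampled updates, neural approximations, or learned beliefs that
may miss the true state.

\appendix
\section*{Appendix}

\section{Related Work}\label{app:related}
\subsection{State Perturbation Attacks and Defenses}
\citet{huang2017} demonstrate observation attacks on neural policies, and
\citet{zhang2020} formalize the state-adversarial MDP. \citet{lutjens2019} apply
the maximin rule to a trained Q-network at the test stage. \citet{sun2024} place
the rule inside the update and give the only earlier proof of the bound that we
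know. We keep two of their observations. Estimate~\eqref{eq:lip} below is the
calculation of their Lemma~1, carried out for $Q^*$. The fact that the maximin
score is a lower bound on the Q-value at the true state appears in their Lemma~2.
More recently, \citet{venkatesh2026} separate the effects of pessimism in training
and in testing by experiment.

\subsection{Error Bounds in Approximate Dynamic Programming}
\citet{singh1994} bound the loss of a policy that is greedy for an approximation
of $Q^*$. Our chain~\eqref{eq:chain} is a maximin version of the comparison between
a greedy and an optimal action used in such bounds. Tracking upper and lower errors
separately is familiar from componentwise analyses of approximate dynamic
programming \citep{munos2007,scherrer2012}, and the latter work also allows errors
in the greedy step. Our telescoping sum is the performance difference identity
\citep{kakade2002}, which we derive where it is used.

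Examples with a ``stay'' and a ``move'' action show that the classical bounds for
approximate policy and value iteration are tight
\citep{bertsekas1996,lesner2012}. Appendix~\ref{app:tight} borrows this device.
In those examples the errors are chosen freely at each iteration, while in ours
the maximin rule has to produce them.

\section{Proofs}
\subsection{Proof of Theorem~\ref{thm:main}}\label{app:proof}
\begin{proof}
Put
\[
M=\frac{R_{max}}{1-\gamma},\qquad \delta=2\epsilon(l_r+l_p|S|M),\qquad
c=\frac{\delta}{1-\gamma},
\]
so that $\Delta=\gamma\delta$ and $\delta+\gamma c=c$. By
Assumption~\ref{as:bound}, $|Q^*|\le M$ and $|V^*|\le M$. Thus \eqref{eq:bellman}
and Assumption~\ref{as:lip} give
\begin{equation}\label{eq:lip}
|Q^*(x,a)-Q^*(s,a)|\le(l_r+\gamma l_p|S|M)\|x-s\|\le\delta
\qquad\text{if }\|x-s\|\le2\epsilon.
\end{equation}

We show by induction that, at every state-action pair,
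\begin{equation}\label{eq:band}
-\gamma c-\gamma^nM\le Q_n-Q^*\le\gamma^nM.
\end{equation}
This holds for $n=0$ since $Q_0=0$. Suppose it holds for $n$. Take any state $s$
and any observation $\tilde s\in B_\epsilon(s)$. Let $a=\pi_n(\tilde s)$, let $a^*$
maximize $Q^*(s,\cdot)$, and let $B=B_\epsilon(\tilde s)$. The ball $B$ contains
$s$, and all of its points are within $2\epsilon$ of $s$. Hence
\begin{equation}\label{eq:chain}
Q^*(s,a)+\gamma^nM\;\ge\;Q_n(s,a)\;\ge\;\min_{x\in B}Q_n(x,a)
\;\ge\;\min_{x\in B}Q_n(x,a^*)\;\ge\;V^*(s)-c-\gamma^nM.
\end{equation}
The four steps use, in order, the upper bound in \eqref{eq:band}; $s\in B$; the
definition of $\pi_n$; and the lower bound in \eqref{eq:band} together with
\eqref{eq:lip} and $\delta+\gamma c=c$. Since $Q^*(s,a)\le V^*(s)$, the chain shows
that
\[
-c-\gamma^nM\le Q_n(s,\tilde\pi_n(s))-V^*(s)\le\gamma^nM\qquad\text{for all }s.
\]
By \eqref{eq:bellman} and \eqref{eq:update}, each entry of $Q_{n+1}-Q^*$ is $\gamma$
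times an average of these differences. This proves \eqref{eq:band} for $n+1$.
Therefore \eqref{eq:band} and \eqref{eq:chain} hold for all $n$.

Now start at any $(s_0,a_0)$ and follow $\tilde\pi_n$. By \eqref{eq:bellman},
$\mathbb{E}R(s_t,a_t)=\mathbb{E}[Q^*(s_t,a_t)-\gamma V^*(s_{t+1})]$. Multiplying by
$\gamma^t$ and summing over $t\ge0$ gives
\begin{equation}\label{eq:sum}
Q^*(s_0,a_0)-Q^{\tilde\pi_n}(s_0,a_0)
=\sum_{t\ge1}\gamma^t\,\mathbb{E}\bigl[V^*(s_t)-Q^*(s_t,a_t)\bigr].
\end{equation}
Each bracket is nonnegative, and by the two ends of \eqref{eq:chain} it is at most
$c+2\gamma^nM$. So the sum lies between $0$ and
\[
\frac{\gamma(c+2\gamma^nM)}{1-\gamma}
=\frac{\Delta+2\gamma^{n+1}R_{max}}{(1-\gamma)^2}.\qedhere
\]
\end{proof}

\noindent\textbf{Remark.}
The chain \eqref{eq:chain} holds for every admissible observation, and the
derivation of \eqref{eq:sum} does not use stationarity. The same bound therefore
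holds when $\pi_n$ is deployed against any attacker with budget $\epsilon$,
including one that is randomized or depends on the history.

\medskip
The two examples below show that the statement is sharp and that
Assumption~\ref{as:bound} needs its absolute value. The proof above does not use
them.

\subsection{An Example Showing That the Constant Is Optimal}\label{app:tight}
Fix $\gamma\in(0,1)$, $d\in(1-\gamma,1)$ and $D\ge2+8/d$, and let $\epsilon=1$. The
states are the six real numbers $u_j=j$ and $v_j=D+j$, for $j=0,1,2$. The action
$\stay$ sends $u_j$ to $u_0$ and $v_j$ to $v_0$. The action $\move$ sends $u_j$ to
$v_0$ and $v_j$ to $u_0$. The rewards are
\begin{align*}
R(u_j,\stay)&=-1, & R(u_j,\move)&=-\gamma-jd/2,\\
R(v_j,\stay)&=-\gamma, & R(v_j,\move)&=1-jd/2.
\end{align*}
Both assumptions hold with $l_r=d/2$, $l_p=1/(D-2)$ and $R_{max}=2$, so
\[
\Delta=\gamma d+\frac{24\gamma}{(D-2)(1-\gamma)}.
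\]

For $n\ge1$ and $w\in\{u,v\}$, the update \eqref{eq:update} gives
$Q_n(w_j,\stay)=Q_n(w_0,\stay)$ and $Q_n(w_j,\move)=Q_n(w_0,\move)-jd/2$. Let
$g=Q_n(w_0,\move)-Q_n(w_0,\stay)$. If $g>d$, both observations available at $w_0$
induce $\move$. If $0<g<d$, the observation $w_1$ induces $\stay$, which has the
lower $Q_n$-value at $w_0$, so $\tilde\pi_n(w_0)=\stay$. Starting from $Q_1=R$, we
obtain
\[
\begin{array}{c|c|cc|c|c}
n & s & Q_n(s,\stay) & Q_n(s,\move) & g & \tilde\pi_n(s)\\ \hline
1 & u_0 & -1 & -\gamma & 1-\gamma & \stay\\
1 & v_0 & -\gamma & 1 & 1+\gamma & \move\\ \hline
2 & u_0 & -1-\gamma & 0 & 1+\gamma & \move\\
2 & v_0 & 0 & 1-\gamma & 1-\gamma & \stay
\end{array}
\]
Both selected values at $n=2$ are zero. Hence $Q_3=R=Q_1$, and the iteration has
period two.

For odd $n$ the agent remains at $u_0$ forever, so
$Q^{\tilde\pi_n}(u_0,\stay)=-1/(1-\gamma)$. Always moving from $u_0$ earns
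$-\gamma,1,-\gamma,1,\dots$, whose discounted sum is $0$, so
$Q^*(u_0,\stay)\ge-1$. It follows that
\[
\limsup_{n\to\infty}\|Q^*-Q^{\tilde\pi_n}\|_\infty\ge\frac{\gamma}{1-\gamma}.
\]
As $d\downarrow1-\gamma$ and $D\to\infty$, the bound $\Delta/(1-\gamma)^2$ tends to
$\gamma/(1-\gamma)$. Thus $1/(1-\gamma)^2$ cannot be replaced by a smaller constant.

\subsection{A Counterexample When Rewards Are Only Bounded Above}\label{app:sign}
Fix $\gamma\in(0,1)$ and $D\ge3$. Let $S=\{0,1,D\}\subset\mathbb{R}$, $A=\{0,1\}$
and $\epsilon=1$. The state $D$ is absorbing with reward $-1$. At $s\in\{0,1\}$ the
reward is $0$; the action $a=s$ leads to a uniformly random state in $\{0,1\}$, and
the other action leads to $D$. Assumption~\ref{as:lip} holds with $l_r=1/(D-1)$ and
$l_p=1$. Also $R\le R_{max}$ with $R_{max}=0$, which gives $\Delta=2\gamma/(D-1)$.

Break the agent's ties in favor of action $0$. Since
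$B_\epsilon(0)=B_\epsilon(1)=\{0,1\}$, each $\tilde\pi_n$ takes the same action at
$0$ and at $1$, and so moves to $D$ from one of them. Hence, for every $n$,
\[
Q^*(0,0)=0,\qquad Q^{\tilde\pi_n}(0,0)\le-\frac{\gamma^2}{2(1-\gamma)}.
\]
For large $D$ this gap exceeds $(1+\gamma)\Delta/(1-\gamma)^2$, which tends to zero.

\end{document}
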